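# Limits of Detecting Destabilizing Nonlinearities from Nearly Rank-One Dual Solutions in Wide Random Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gyotoku et al. showed that a rank-one solution of a dual linear matrix inequality (LMI), subject to a sign condition, yields a destabilizing slope-restricted nonlinearity. Numerically, rank one is checked up to a tolerance on the eigenvalue ratio $\lambda_2/\lambda_1$. We determine how small this tolerance must be for discrete-time systems of fixed order $n\ge2$ with no feedthrough, $m$ repeated nonlinearities and independent uniform weights. When imposed on the dual solution and on its state block, the test locates the absolute stability margin within a constant factor if and only if the tolerance is $O(m^{-(n-2)/(n-1)})$ for $n\ge3$, or $O((\log m)^{-2})$ for $n=2$. For $n\ge3$ we also prove that sum-of-squares certificates generated by O'Shea-Zames-Falb multipliers need degree growing as a power of $m$ to reach a constant fraction of the margin. The exponent is determined exactly for state-dependent multipliers. The results hold for large $m$ with probability arbitrarily close to one.

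## 1. Introduction

A linear plant in feedback with a neural network is a Lur'e system in which one scalar activation function is repeated many times. The number $m$ of repetitions is often far larger than the order $n$ of the plant. When only slope bounds on the activation are used, static O'Shea-Zames-Falb (OZF) multipliers lead to an LMI whose feasibility proves absolute stability.

Gyotoku et al. (2024, 2025) extract information from the infeasible case. In discrete time, they prove that a rank-one solution of the dual LMI, subject to a sign condition, gives an admissible nonlinearity with a nonzero equilibrium. In their examples the rank is determined numerically. A numerical test, however, accepts every solution whose eigenvalue ratio $\lambda_2/\lambda_1$ is below some tolerance $\varepsilon$. We ask how far their theorem extends to such solutions, and whether misleading solutions can be removed by making the multipliers polynomial.

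We study systems with a fixed Schur stable state matrix, no feedthrough, and independent uniform input and output weights. Put

$$
\delta_m:=m^{-\frac{n-2}{2n-2}}\quad(n\ge3),\qquad \delta_m:=1/\log m\quad(n=2).
$$

For large $m$, with probability arbitrarily close to one, we prove the following.

1) For $n\ge2$, impose the tolerance $\varepsilon$ on the dual solution and on its state block. The true stability margin then exceeds the smallest gain at which the test can report instability by a factor of order $1+(\varepsilon/\delta_m^2)^{(n-1)/(2n)}$. Thus the critical tolerance is $\delta_m^2$. Every fixed positive tolerance admits false detections by a factor of order $m^{1/2-1/n}$, or $\sqrt{\log m}$ if $n=2$.

2) For $n\ge3$, the same law governs OZF multipliers weighted by squares of forms of degree $d-1$ in the state. Their conservatism is given by the formula in 1) with $\varepsilon=d^{-2}$.

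3) For $n\ge3$, allow also products of OZF constraints and weights depending on all signals. Then $d$ must still be at least of order $m^{1/2-1/n}$ to certify a constant fraction of the margin.

Kharitenko and Scherer (2024) interpreted dual OZF solutions as vector-valued gradient nonlinearities, and we use this viewpoint. Kharitenko (2026) gave a stable scalar loop for which every dynamic OZF multiplier fails. Sum-of-squares certificates and LMI hierarchies for neural feedback loops appear in Newton and Papachristodoulou (2022) and Magron et al. (2024). To our knowledge, these works give neither a rank tolerance nor a lower bound on the degree in terms of the width.

Our proofs relate the dual LMI to random optimal matching. The matching rates $m^{1-1/n}$ and $\sqrt{m\log m}$ are due to Dudley (1969) and Ajtai et al. (1984). Their improvement under low-dimensional projection was studied by Niles-Weed and Rigollet (2019). Here we need anisotropic estimates between these extremes, with lower bounds attained by gradient fields. Other borrowed techniques are credited where they are used.

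*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. A form is a homogeneous polynomial. We write $\phi\in\mathrm{slope}[0,1]$ if $\phi(0)=0$ and all difference quotients of $\phi$ lie in $[0,1]$. A family $(z_i)_{i=1}^m$ is extended to $\mathcal I:=\{-m,\dots,m\}$ by $z_0=0$ and $z_{-i}=-z_i$.

## 2. Basics on the Dual LMI and Wide Random Systems

### 2.1 Static OZF Multipliers and the Dual LMI

For a gain $\gamma>0$, consider

$$
\Sigma_\gamma:\quad x(k+1)=Ax(k)+Bw(k),\quad z(k)=Cx(k),\quad w_i(k)=\phi(z_i(k)),\qquad B=\gamma B_0 .
$$

Here $A\in\mathbb R^{n\times n}$ is Schur stable, $B_0$ has columns $b_1,\dots,b_m$, and $C$ has rows $c_1^T,\dots,c_m^T$. Absolute stability means global asymptotic stability of the origin for every $\phi\in\mathrm{slope}[0,1]$.

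Let $\mathbb{DD}^m$ consist of the matrices $M$ for which

$$
a_i:=M_{ii}-\sum_{j\ne i}|M_{ij}|\ge0,\qquad a_i':=M_{ii}-\sum_{j\ne i}|M_{ji}|\ge0\qquad(i=1,\dots,m).
$$

Let $\mathbb{DHD}^m$ be its subset with nonpositive off-diagonal entries. For families of scalars or vectors, define

$$
q_M(z,w):=\sum_{i,j=1}^m M_{ij}\langle z_i-w_i,\,w_j\rangle .
$$

If $w_i=\phi(z_i)$ with $\phi\in\mathrm{slope}[0,1]$, then $q_M\ge0$ for all $M\in\mathbb{DHD}^m$. If $\phi$ is also odd, this holds for all $M\in\mathbb{DD}^m$ (Fetzer and Scherer, 2017).

Factor a positive semidefinite matrix of size $n+m$ as $H=LL^T$, where $L$ has row blocks $L_1$ and $L_2$ of heights $n$ and $m$. The state block is $H_{11}=L_1L_1^T$. Let $z_i$ and $w_i$ be the rows of $CL_1$ and $L_2$. By Farkas' lemma, the two dual LMIs of Gyotoku et al. (2025) take the following form, with $\mathbb M=\mathbb{DHD}^m$ or $\mathbb M=\mathbb{DD}^m$.

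**Dual LMI.** Find $H\succeq0$, $H\ne0$, such that

$$
[A\ \ B]\,H\,[A\ \ B]^T=H_{11},\qquad q_M(z,w)\ge0\quad\forall M\in\mathbb M. \tag{1}
$$

Take $M=(e_i-e_j)(e_i-e_j)^T$, with $e_0=0$. The Cauchy-Schwarz inequality then gives

$$
\|w_i-w_j\|\le\|z_i-z_j\|\qquad(0\le i,j\le m). \tag{2}
$$

In particular, $H_{11}\neq0$.

**Definition 1.** A solution of (1) is *stationary* if $AL_1+BL_2=L_1$. Its *rank defect* is

$$
\mathrm{def}(H):=\max\left\{\frac{\lambda_2(H)}{\lambda_1(H)},\ \frac{\lambda_2(H_{11})}{\lambda_1(H_{11})}\right\}\in[0,1].
$$

For rank one, stationarity is equivalent to the sign condition of Gyotoku et al. (2025). Their theorems thus say that a stationary solution with $\mathrm{def}(H)=0$ rules out absolute stability.

The next lemma rests on the classical decomposition of dominant matrices into balanced flows; compare Willems and Brockett (1968).

**Lemma 1.** For each $M\in\mathbb{DD}^m$ there are weights $\mu_{ij}\ge0$, indexed by distinct $i,j\in\mathcal I$, with the following properties whenever $w=(z+r)/2$.

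(i) $16\,q_M(z,w)\ge\sum\mu_{ij}\left(\|z_i-z_j\|^2-8\|r_i\|^2-8\|r_j\|^2\right)$.

(ii) If $r_i=\nabla F(z_i)$ for an even $C^2$ function $F$ with $\|\nabla^2F\|\le1/2$, then $q_M(z,w)\ge0$.

**Proof.** For $i\neq j$ with $M_{ij}\ne0$, put weight $|M_{ij}|/2$ on the pair $(i,-\mathrm{sgn}(M_{ij})j)$ and on its negative. Put weight $a_i/2$ on $(\pm i,0)$ and weight $a_i'/2$ on $(0,\pm i)$. Then

$$
q_M=\sum\mu_{ij}\langle z_i-w_i,\,w_i-w_j\rangle .
$$

Each vertex $\pm i$ has incoming and outgoing weight $M_{ii}/2$, so vertex $0$ is balanced too. Hence $\sum\mu_{ij}(t_i-t_j)=0$ for arbitrary numbers $t_i$, $i\in\mathcal I$. Using this for $\|z_i\|^2$, $\|r_i\|^2$ and $\langle z_i,r_i\rangle$ gives

$$
8q_M=\sum\mu_{ij}\left(\|z_i-z_j\|^2-\|r_i-r_j\|^2-2\langle r_i+r_j,z_i-z_j\rangle\right). \tag{3}
$$

Assertion (i) follows from $2\langle u,v\rangle\le2\|u\|^2+\frac12\|v\|^2$ and the parallelogram law.

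For (ii), the trapezoidal rule shows that $2\langle r_i+r_j,z_i-z_j\rangle$ differs from $4(F(z_i)-F(z_j))$ by at most $\frac12\|z_i-z_j\|^2$. Also $\|r_i-r_j\|^2\le\frac14\|z_i-z_j\|^2$. Each bracket in (3) is therefore at least $4(F(z_j)-F(z_i))$, and these terms have weighted sum zero. ∎

We fix $V_0(x)=x^TPx$, where $P-A^TPA=I_n$. With $\beta=2\|PA\|^2+\|P\|$, we have

$$
V_0(x)-V_0(Ax+u)\ge\tfrac12\|x\|^2-\beta\|u\|^2\qquad\forall x,u\in\mathbb R^n. \tag{4}
$$

### 2.2 Wide Random Systems

From now on, $n\ge2$ and $A$ are fixed, and the entries of $B_0$ and $C$ are independent and uniform on $[-1,1]$.

We also fix a failure probability $\eta\in(0,1)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n,A,\eta$, and $m$ is sufficiently large in terms of these data. An event is *likely* if its probability can be made at least $1-\eta/10$ by adjusting such constants. Each theorem uses at most ten likely events. The standard concentration inequalities used below are in Boucheron et al. (2013).

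For $\delta\in[0,1]$, put

$$
\tau(\delta):=\sqrt m\,(\delta/\delta_m)^{1-1/n}=\begin{cases}(m\delta)^{1-1/n},&n\ge3,\\ \sqrt{m\delta\log m},&n=2,\end{cases}
\qquad \Psi(\delta):=\sqrt m+\tau(\delta).
$$

For a unit vector $\theta$, let

$$
N_{\theta,\delta}(u):=\left((\theta^Tu)^2+\delta^2\|u\|^2\right)^{1/2}.
$$

Define $W_\theta(\delta):=\sup_f\|\sum_ib_if(c_i)\|$, where $f:\mathbb R^n\to\mathbb R$ ranges over functions that vanish at $0$ and are 1-Lipschitz for $N_{\theta,\delta}$. By McShane's extension theorem, it suffices to impose these conditions on $c_0,\dots,c_m$. Let $W(\delta):=\sup_\theta W_\theta(\delta)$.

**Lemma 2.** For all $\delta\in[0,1]$, we have $\mathbb EW(\delta)\lesssim\Psi(\delta)$. In particular, for each $\delta$ it is likely that $W(\delta)\lesssim\Psi(\delta)$.

**Proof.** *Step 1: $\delta=0$.* Here $f(u)=g(\theta^Tu)$ with $g(0)=0$ and $|g'|\le1$. Integrating $g'$ gives

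$$
W(0)\le2\sqrt n\,\sup_{\mathcal H}\Big\|\sum_{c_i\in\mathcal H}b_i\Big\|,
$$

where $\mathcal H$ ranges over half-spaces. These have VC dimension $n+1$. Conditionally on $C$, Dudley's entropy bound therefore gives expectation $O(\sqrt m)$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

*Step 2: fixed $\theta$.* Since $W$ is nondecreasing and $\Psi(1/m)\asymp\sqrt m$, we may assume $\ell:=(m\delta)^{1/n}\ge1$. We use the Fourier smoothing method of Bobkov and Ledoux (2021).

Take orthonormal coordinates with first axis $\theta$. All $c_i$ lie in $[-\sqrt n,\sqrt n]^n$. Extend $f$ from this cube by repeated reflection in its faces. The extension is periodic and 1-Lipschitz for $N_{\theta,\delta}$.

For $k=(k_1,k')\in\mathbb Z\times\mathbb Z^{n-1}$, put $\omega_k^2=k_1^2+\|k'\|^2/\delta^2$. We have $|f|\lesssim1$, $|\partial_1f|\le\sqrt2$, and $|\partial_jf|\le\delta$ for $j\ge2$. Parseval's identity gives

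$$
\sum_k(1+\omega_k^2)|\hat f_k|^2\lesssim1 .
$$

Multiplying $\hat f_k$ by $e^{-s^2\omega_k^2}$ is a Gaussian convolution, of width $O(s)$ along $\theta$ and $O(s/\delta)$ across it. It changes $f$ uniformly by $O(s)$. Every Fourier character $\chi_k$ satisfies $\mathbb E\|\sum_ib_i\chi_k(c_i)\|^2\le nm$. By Cauchy-Schwarz,

$$
\mathbb EW_\theta(\delta)\lesssim ms+\sqrt m\left(\sum_k\frac{e^{-2s^2\omega_k^2}}{1+\omega_k^2}\right)^{1/2}.
$$

Choose $s=\delta/\ell$. The terms with $k'=0$ sum to $O(1)$. Summing first over $k_1$ bounds the remaining terms by a constant times

$$
\delta\sum_{k'\ne0}\|k'\|^{-1}e^{-2\|k'\|^2/\ell^2}.
$$

This is $O(\delta\ell^{n-2})$ for $n\ge3$ and $O(\delta\log m)$ for $n=2$. Thus $\mathbb EW_\theta(\delta)\lesssim\Psi(\delta)$.

*Step 3: all $\theta$.* If $\|\theta-\theta'\|\le\delta$, then $N_{\theta,\delta}\le2N_{\theta',\delta}$. It therefore suffices to maximize over a net of at most $(3/\delta)^n$ directions.

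For $f$ admissible in $W_\theta(\delta)$, the function $f_0(u)=f(\theta\theta^Tu)$ is also admissible, and it contributes at most $\sqrt2W(0)$. Let

$$
U_\theta:=\sup_f\Big\|\sum_ib_i(f-f_0)(c_i)\Big\|.
$$

Then $\mathbb EU_\theta\le2\mathbb EW_\theta(\delta)$. Since $|f-f_0|\le\delta\sqrt n$ on $[-1,1]^n$, changing one pair $(b_i,c_i)$ changes $U_\theta$ by $O(\delta)$. The bounded differences inequality gives, over the net,

$$
\mathbb E\max_\theta(U_\theta-\mathbb EU_\theta)\lesssim\delta\sqrt{m\log(3/\delta)}\lesssim\sqrt m .
$$

Combining the three steps proves the expectation bound. The last assertion is Markov's inequality. ∎

## 3. Absolute Stability Analysis by Nearly Rank-One Dual Solutions

### 3.1 Detection with a Rank Tolerance

**Theorem 1.** For the random system of Section 2.2 with $n\ge2$, there are positive constants $K_-,K_+,m_0$, depending only on $n,A,\eta$, with the following property. For each $m\ge m_0$ and $\delta\in[0,1]$, the assertions below hold with probability at least $1-\eta$, for both choices of $\mathbb M$.

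(i) If $\gamma\le K_-/\sqrt m$, then $\Sigma_\gamma$ is absolutely stable. If $\gamma\ge K_+/\sqrt m$, then an odd $\phi\in\mathrm{slope}[0,1]$ creates a nonzero equilibrium, and (1) has a stationary solution of rank one.

(ii) If $\gamma\le K_-/\Psi(\delta)$, then (1) has no solution with $\mathrm{def}(H)\le\delta^2$.

(iii) If $\gamma\ge K_+/\Psi(\delta)$, then (1) has a stationary solution with $\mathrm{def}(H)\le\delta^2$.

Assertion (iii) uses the next lemma, which is proved in Section 3.2.

**Lemma 3.** Let $\delta_m\le\delta\le1/4$, $T=\mathrm{diag}(1,\delta,\dots,\delta)$ and $p_i=Tc_i$. Let $\mathcal F$ consist of the even $F\in C_c^\infty(\mathbb R^n)$ with $\|\nabla^2F\|\le1$ and $\|\nabla F\|\le\delta$ everywhere. For a constant $k_0>0$, it is likely that

$$
\mathcal K:=\Big\{\sum_ib_i\nabla F(p_i)^T:F\in\mathcal F\Big\}
$$

contains every $n\times n$ matrix of Frobenius norm at most $k_0\tau(\delta)$.

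**Proof of Theorem 1.**

*Proof of (i):* For $x\ne0$, the function $u\mapsto\phi(u^Tx)/\|x\|$ is admissible in $W(0)$. Thus $\|Bw\|\le\gamma W(0)\|x\|$ along every trajectory. Lemma 2 and (4) give exponential stability when $K_-$ is small.

For the second assertion, consider the vectors $\sum_ib_i\phi(c_{i1})$, where $\phi$ ranges over the odd members of $\mathrm{slope}[0,1]$. They form a compact convex set with support function

$$
\lambda\mapsto\int_0^1\max\{\lambda^TS(t),0\}\,dt,\qquad S(t):=\sum_{i:\,|c_{i1}|>t}\mathrm{sgn}(c_{i1})\,b_i .
$$

By the central limit theorem in the Hilbert space $L^2([0,1];\mathbb R^n)$, the process $\sqrt{3/m}\,S(1-t)$ converges in law to standard Brownian motion.

This motion almost surely enters each open orthant before time $1$. Indeed, it lies in a given orthant at infinitely many times $1/k$ with probability at least $2^{-n}$, and Blumenthal's zero-one law applies. For the Brownian limit, the minimum of the above integral over unit $\lambda$ is therefore almost surely positive.

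That minimum is a continuous functional on $L^2$. Hence it is likely that our convex set contains a centered ball of radius $\gtrsim\sqrt m$. For large $K_+$ we can then choose $\phi$ with

$$
\gamma\sum_ib_i\phi(c_{i1})=(I_n-A)e_1 .
$$

Thus $e_1$ is an equilibrium. The column $L$ with $L_1=e_1$ and $L_2=(\phi(c_{i1}))_i$ gives a stationary solution of rank one.

*Proof of (ii):* Suppose $H$ solves (1) and $\mathrm{def}(H)\le\delta^2$. Normalize $\lambda_1(H_{11})=1$, with unit eigenvector $\theta$. By (2),

$$
\|w_i-w_j\|\le\|z_i-z_j\|\le N_{\theta,\delta}(c_i-c_j).
$$

For every unit vector $v$, the function $c_i\mapsto\langle w_i,v\rangle$ is thus admissible in $W_\theta(\delta)$. Consequently $\|B_0L_2\|\le W(\delta)$.

Apply (4) to each column of $L$ and sum. By the equality in (1), the left-hand sides sum to zero, so

$$
0\ge\tfrac12-n\beta\gamma^2W(\delta)^2 .
$$

By Lemma 2, this is impossible when $K_-$ is small.

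*Proof of (iii):* We have $\Psi(a\delta)\ge a\Psi(\delta)$ for $0<a\le1$. It therefore suffices to treat $\delta\le1/4$ and to obtain $\mathrm{def}(H)\lesssim\delta^2$.

Since $\mathbb E\|B_0C\|_F^2=n^2m/9$, it is likely that $\|B_0C\|_F\le k_1\sqrt m$ for a constant $k_1$. Put $K=\max\{1,4k_1/k_0\}$. If $\tau(\delta)\le K\sqrt m$, then $\Psi(\delta)\asymp\sqrt m$, and (i) supplies the solution after $K_+$ is enlarged.

Otherwise $\delta\ge\delta_m$ and $\Psi(\delta)\le2\tau(\delta)$. For large $K_+$, Lemma 3 gives $F\in\mathcal F$ with

$$
\sum_ib_i\nabla F(p_i)^T=\frac4\gamma(I_n-A)T-2B_0CT .
$$

Let $L_1=T$, and let $L_2$ have rows

$$
w_i=\tfrac12p_i+\tfrac14\nabla F(p_i). \tag{5}
$$

Then $BL_2=(I_n-A)T$, so $AL_1+BL_2=L_1$. Moreover $z_i=p_i$, and Lemma 1(ii), applied to $F/2$, gives $q_M(z,w)\ge0$ for all $M\in\mathbb{DD}^m$. Hence $H=LL^T$ is a stationary solution.

It remains to bound the defect. The eigenvalue ratio of $H_{11}=T^2$ is $\delta^2$. All entries in the last $n-1$ columns of $L$ have magnitude at most $\delta$, so $\lambda_2(H)\lesssim m\delta^2$. Since $\nabla F(0)=0$, we have $\|w_i\|\ge\|p_i\|/4\ge|c_{i1}|/4$. It is therefore likely that $\lambda_1(H)\ge\mathrm{trace}(H)/n\gtrsim m$. Thus $\mathrm{def}(H)\lesssim\delta^2$. ∎

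### 3.2 Construction of the Gradient Field

We test the random weights against a truncated Newtonian potential. This is related to the use of the Poisson equation in matching by Ambrosio et al. (2019). The Hessian constraint is handled by the following form of the Calderón-Zygmund theorem (Stein, 1970, Chapter II, Section 2).

If $G\in C_c^\infty(\mathbb R^n)$ satisfies $|\hat G|\le1$ and $\|\nabla G(u)\|\le\|u\|^{-n-1}$, then every finite signed measure $\nu$ satisfies

$$
t\cdot\mathrm{vol}\{|G*\nu|>t\}\lesssim\|\nu\|_{\rm TV}\qquad(t>0). \tag{6}
$$

The usual statement is for integrable densities. It extends to measures by mollification, because $G$ is smooth and compactly supported.

**Proof of Lemma 3.** Fix a matrix $\Lambda$ with $\|\Lambda\|_F=1$. The support function of $\mathcal K$ is

$$
\Theta(\Lambda)=\sup_{F\in\mathcal F}\sum_ib_i^T\Lambda\nabla F(p_i).
$$

*Step 1: a deterministic inequality.* Give $C_c^\infty(\mathbb R^n)$ the norm $\max\{\sup\|\nabla^2F\|,\ \delta^{-1}\sup\|\nabla F\|\}$. Passing to the even part does not increase this norm. Therefore the functional

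$$
\mathcal L(F):=\tfrac12\sum_ib_i^T\Lambda\left(\nabla F(p_i)-\nabla F(-p_i)\right)
$$

has norm $\Theta(\Lambda)$. The Hahn-Banach and Riesz theorems give a matrix-valued measure $\nu_2$ and a vector-valued measure $\nu_1$ such that

$$
\mathcal L(F)=\int\nabla^2F\cdot d\nu_2+\int\nabla F\cdot d\nu_1,\qquad
\|\nu_2\|_{\rm TV}+\delta\|\nu_1\|_{\rm TV}\lesssim\Theta(\Lambda).
$$

Fix a smooth radial function $\chi$ that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge1$. Put

$$
J=\left\lceil\tfrac1n\log_2(m\delta)\right\rceil,\qquad s_j=2^{-j}\delta,\qquad
\Gamma(u)=\sum_{j=1}^Js_j^{2-n}\chi(u/s_j).
$$

Since $\sqrt m\le m\delta\le m$, we have $J\asymp\log m$. The derivatives of the $j$th summand are supported in the annulus $s_j/2\le\|u\|\le s_j$. Hence

$$
\int\|\nabla\Gamma\|\lesssim\delta,\qquad\|\nabla^3\Gamma(u)\|\lesssim\|u\|^{-n-1}.
$$

The Fourier transform of $\nabla^2\Gamma$ is bounded by a constant times $\sum_j\|s_j\xi\|^2|\hat\chi(s_j\xi)|\lesssim1$. Thus (6) applies to each entry of $\nabla^2\Gamma$.

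Define

$$
g(y):=\mathcal L(\Gamma(\cdot-y))=(\nabla^2\Gamma*\nu_2)(y)-(\nabla\Gamma*\nu_1)(y).
$$

Use (6) for the first term and the $L^1$ bound on $\nabla\Gamma$ for the second. This gives

$$
t\cdot\mathrm{vol}\{|g|>t\}\lesssim\Theta(\Lambda)\qquad(t>0). \tag{7}
$$

*Step 2: the expectation.* We have $g(y)=\sum_iX_i$, where

$$
X_i=\tfrac12b_i^T\Lambda\left(\nabla\Gamma(p_i-y)+\nabla\Gamma(p_i+y)\right)
$$

are independent and centered. Let $y\in\Omega:=[\frac12,\frac34]\times[-\frac\delta2,\frac\delta2]^{n-1}$. The balls of radius $\delta/2$ about $y$ and $-y$ are disjoint. Both lie in the box on which $p_i$ has constant density $2^{-n}\delta^{1-n}$.

By radial symmetry, $v:=\mathbb Eg(y)^2$ does not depend on $y\in\Omega$ or on $\Lambda$, and

$$
v\asymp m\delta^{1-n}\sum_{j=1}^Js_j^{2-n},\qquad
\delta^{2n-2}v\asymp m\delta\sum_{j=1}^J2^{j(n-2)}\asymp\tau(\delta)^2 .
$$

Also $|X_i|\lesssim s_J^{1-n}\lesssim\sqrt v$, so $\mathbb Eg(y)^4\lesssim v^2$. The Paley-Zygmund inequality gives $\mathbb P(|g(y)|>\sqrt v/2)\gtrsim1$. Taking expectations in (7) with $t=\sqrt v/2$ yields

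$$
\mathbb E\Theta(\Lambda)\gtrsim\sqrt v\ \mathrm{vol}(\Omega)\asymp\tau(\delta).
$$

*Step 3: all $\Lambda$.* Changing one pair $(b_i,c_i)$ changes $\Theta(\Lambda)$ by $O(\delta)$. Its variance is therefore $O(m\delta^2)$. Moreover,

$$
m\delta^2/\tau(\delta)^2\le\delta_m^{2-2/n}\to0 .
$$

Thus $\Theta(\Lambda)\ge\frac12\mathbb E\Theta(\Lambda)$ on any fixed finite set of $\Lambda$, with probability tending to one uniformly in $\delta$.

Each function $u\mapsto(\partial_kF)(Tu)$ with $F\in\mathcal F$ is admissible in $W_{e_1}(\delta)$. Hence $\Theta$ has Lipschitz constant at most $\sqrt nW(\delta)$, which is likely to be $O(\tau(\delta))$ by Lemma 2. A sufficiently fine fixed net now gives $\Theta\gtrsim\tau(\delta)$ on the whole unit sphere. Since $\mathcal K$ is convex, it contains a centered ball of radius $\gtrsim\tau(\delta)$. ∎

### 3.3 The Critical Tolerance

Let $\gamma_{\rm st}$ be the infimum of the gains for which $\Sigma_\gamma$ is not absolutely stable. Let $\gamma_{\rm det}(\varepsilon)$ be the infimum of the gains for which (1) has a stationary solution with $\mathrm{def}(H)\le\varepsilon$. Theorem 1 with $\delta=\sqrt\varepsilon$ gives the following.

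**Corollary 1.** Under the assumptions of Theorem 1, for each $\varepsilon\in[0,1]$, with probability at least $1-\eta$,

$$
\frac{\gamma_{\rm st}}{\gamma_{\rm det}(\varepsilon)}\asymp1+\left(\frac{\varepsilon}{\delta_m^2}\right)^{\frac{n-1}{2n}}.
$$

For tolerances $\varepsilon_m\in[0,1]$, this ratio is bounded in probability as $m\to\infty$ if and only if $\varepsilon_m=O(\delta_m^2)$.

Every dual solution has defect at most $1$. The case $\delta=1$ of Theorem 1 therefore also shows that the primal LMI certifies gains up to order $1/\Psi(1)$ and no further.

**Remark 1.** The leading eigenvector of the solution (5) satisfies the sign condition exactly, because it lies in the range of $L$. When the system is absolutely stable, what fails is the interpolation of its entries by an admissible $\phi$. One should therefore check the interpolation inequalities directly. Theorem 1 concerns the existence of misleading solutions; it does not predict which solution a solver returns.

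**Remark 2.** The small defect is not caused by badly scaled state coordinates. Since $C^TC/m\to I_n/3$, the eigenvalue ratio of $H_{11}$ is comparable to that of $CH_{11}C^T$, which is invariant under changes of state coordinates.

## 4. Absolute Stability Analysis by Polynomial Multipliers

### 4.1 Certificates Ensuring Absolute Stability

In this section $n\ge3$, and $q_M$ denotes the quadratic form $q_M(Cx,w)$ in $(x,w)\in\mathbb R^{n+m}$.

**Definition 2.** A *certificate of level $d\ge1$* is an identity

$$
\sigma\cdot\big(V(x)-V(Ax+Bw)\big)=\|x\|^{2d}+\sigma_0+\sum_\alpha p_\alpha^2\prod_lq_{M_{\alpha,l}} \tag{8}
$$

with finitely many terms, each a form of degree $2d$. Here $V$ is a positive definite form, $\sigma$ and $\sigma_0$ are sums of squares, the $p_\alpha$ are forms in $(x,w)$, and $M_{\alpha,l}\in\mathbb M$. The certificate is *state-dependent* if each product has one factor and each $p_\alpha$ depends only on $x$.

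Along admissible trajectories, the right-hand side of (8) is at least $\|x\|^{2d}$, and $\|w\|\le\|Cx\|$. By homogeneity, $V$ decreases geometrically. Thus (8) proves absolute stability, for odd nonlinearities if $\mathbb M=\mathbb{DD}^m$. For fixed $\sigma$ and quadratic $V$, the search is an LMI, and level one corresponds to the static OZF test.

The lower bounds need two lemmas. The first says that low-degree certificates cannot exploit constraint violations confined to thin slabs.

**Lemma 4.** There is $t_0\in(0,1)$, depending only on $n$, with the following property. Let $f=p^2\prod_lg_l$ be a form of degree $2d$ on $\mathbb R^n$, where the $g_l$ are quadratic forms. Suppose that for each $l$ there is a unit vector $u_l$ such that

$$
|u_l^Tx|\ge(t_0/d)\|x\|\quad\Longrightarrow\quad g_l(x)\ge0 .
$$

Then the average of $f$ over the unit sphere is nonnegative.

**Proof.** Choose $a\in(0,1/2]$ such that a coordinate of a uniform unit vector in $\mathbb R^{n-1}$ has magnitude at least $2a$ with probability at least $a$. Put $t_0=a^2/(4\pi)$, $t=t_0/d$, and $\psi_0=\arcsin(2t/a)\le\pi t/a$.

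Let $(x,y)$ be a uniformly random orthonormal pair. In this proof, $\mathbb E$ refers to this pair. Put

$$
f_{x,y}(\psi)=f(x\cos\psi+y\sin\psi).
$$

Suppose $f(x)<0$. Then $g_l(x)<0$ for some $l$, so $|u_l^Tx|<t$. The projection of $u_l$ onto $x^\perp$ has norm at least $1/2$. Conditionally on $x$, we thus have $|u_l^Ty|\ge a$ with probability at least $a$.

In that event $|u_l^T(x\cos\psi_0+y\sin\psi_0)|\ge t$. So $g_l$, and hence $f$, vanishes somewhere on the arc $0\le\psi\le\psi_0$. It follows that $|f(x)|\le\int_0^{\psi_0}|f_{x,y}'|$.

Bernstein's inequality in $L^1$ bounds the mean of $|f'_{x,y}|$ over a period by $2d$ times the mean of $|f_{x,y}|$ (Zygmund, 1959, Chapter X). Write $f_-=\max\{-f,0\}$. By rotation invariance,

$$
a\,\mathbb Ef_-(x)\le\mathbb E\int_0^{\psi_0}|f'_{x,y}|\le2d\psi_0\,\mathbb E|f(x)|\le\frac a2\,\mathbb E|f(x)| .
$$

Therefore $\mathbb Ef=\mathbb E|f|-2\mathbb Ef_-\ge0$. ∎

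For $1\le i\le m$, define the nearest-neighbor distance

$$
\rho_i(\theta,\delta):=\min_{j\in\mathcal I\setminus\{i\}}N_{\theta,\delta}(c_i-c_j).
$$

**Lemma 5.** Let $\delta_m\le\delta\le1$. It is likely that, for every unit $\theta$, the set $\{B_0r:|r_i|\le\rho_i(\theta,\delta)\}$ contains a centered ball of radius $\gtrsim\tau(\delta)$.

**Proof.** The support function of this set is $\sum_i\rho_i(\theta,\delta)|\lambda^Tb_i|$. Fix unit vectors $\theta,\lambda$. Put $a=1/(16\sqrt n)$ and $s=a\delta(m\delta)^{-1/n}$. The point $c_i$ falls in any given $N_{\theta,\delta}$-ball of radius $s$ with probability at most $s^n\delta^{1-n}=a^n/m$.

Discard the index $i$ in each of three cases:

- $c_i$ is within $N_{\theta,\delta}$-distance $s$ of some $c_j$ with $|j|<i$;
- the same holds with $|j|>i$;
- $|\lambda^Tb_i|<a$.

Reveal the points in increasing order for the first case and in decreasing order for the second. Each of the three counts is stochastically dominated by a binomial variable with parameters $m$ and $1/16$. By Hoeffding's inequality, at least $m/2$ indices remain, except with probability at most $3e^{-m/128}$.

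The remaining indices satisfy $\rho_i\ge s$, since the case $j=-i$ follows from $j=0$. The support function is thus at least $ams/2=a^2\tau(\delta)/2$.

The support function is $O(m)$-Lipschitz in $(\theta,\lambda)$, and $\tau(\delta)\ge\sqrt m$. A union bound over a net of mesh $1/m$ completes the proof. ∎

### 4.2 The Level Required for Certification

**Theorem 2.** For the random system of Section 2.2 with $n\ge3$, there are positive constants $K_-,K_+,m_0$, depending only on $n,A,\eta$, with the following property. For each $m\ge m_0$ and each integer $d\ge1$, the assertions below hold with probability at least $1-\eta$, for both choices of $\mathbb M$.

(i) If $\gamma\le K_-/\Psi(1/d)$, there is a state-dependent certificate of level $d$ with $V=V_0$ and $\sigma=4\|x\|^{2d-2}$.

(ii) If $\gamma\ge K_+/\Psi(1/d)$, there is no state-dependent certificate of level $d$.

(iii) If $\gamma\ge K_+/(\sqrt m+m^{1-1/n}/d)$, there is no certificate of level $d$.

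**Proof of Theorem 2.**

*Proof of (i):* Write $W=W(1/d)$. Fix a unit vector $\theta$, and put $Q_\theta=\theta\theta^T+d^{-2}I_n$ and $N_{ij}=N_{\theta,1/d}(c_i-c_j)$. Almost surely $N_{ij}>0$ for $i\ne j$.

By linear programming duality, each coordinate of $B_0w$ has a representation

$$
(B_0w)_k=\sum_{0\le i<j\le m}\pi_{ij}(w_i-w_j),\qquad\sum|\pi_{ij}|N_{ij}\le W .
$$

Hence $(B_0w)_k^2\le W\sum|\pi_{ij}|N_{ij}^{-1}(w_i-w_j)^2$. For $M=(e_i-e_j)(e_i-e_j)^T$, we also have

$$
(w_i-w_j)^2+2q_M\le(z_i-z_j)^2\le N_{ij}^2\,x^TQ_\theta^{-1}x .
$$

Summing over $k$ produces $M_\theta\in\mathbb{DHD}^m$ such that $\|B_0w\|^2+q_{M_\theta}\le nW^2x^TQ_\theta^{-1}x$ for all $(x,w)$. By (4), the quadratic form

$$
V_0(x)-V_0(Ax+Bw)-\tfrac12\|x\|^2+n\beta\gamma^2W^2\,x^TQ_\theta^{-1}x-\beta\gamma^2q_{M_\theta} \tag{9}
$$

is nonnegative, and is therefore a sum of squares.

We combine these forms with a squared polynomial kernel, a standard device in sum-of-squares approximation (Fang and Fawzi, 2021). Write $d-1=(n+1)(l-1)+j$ with $0\le j\le n$, so that $l\asymp d$. If $\psi$ is the angle between $x$ and $\theta$, let

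$$
p_\theta(x)=k_d\,\|x\|^{d-1}(\cos\psi)^j\left(\frac{\sin l\psi}{\sin\psi}\right)^{n+1}.
$$

This is a form of degree $d-1$ in $x$, because $\sin l\psi/\sin\psi$ is a polynomial in $\cos\psi$ of degree and parity $l-1$. Choose $k_d$ so that the average of $p_\theta(x)^2$ over $\theta$ is $\|x\|^{2d-2}$.

By symmetry, restrict $\psi$ to $[0,\pi/2]$, where its density is comparable to $\psi^{n-2}$. The quotient of sines has magnitude $O(\min\{l,1/\psi\})$, and it is at least $l/2$ for $\psi\le1/l$. Thus $k_d^2\lesssim l^{-n-3}$. For unit $x$, the average of $p_\theta(x)^2\sin^2\psi$ is then $O(k_d^2l^{n+1})=O(d^{-2})$.

Since $x^TQ_\theta^{-1}x\le(1+d^2\sin^2\psi)\|x\|^2$, rotation invariance shows that the average of $p_\theta(x)^2x^TQ_\theta^{-1}x$ is $\beta_d\|x\|^{2d}$ with $\beta_d\lesssim1$. By Carathéodory's theorem, this average and that of $p_\theta^2$ are reproduced by one finite convex combination of directions.

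Multiply (9) by $4p_\theta^2$ and take this combination. The result has the form (8), with coefficient $2-4n\beta\beta_d\gamma^2W^2$ on $\|x\|^{2d}$. By Lemma 2, the coefficient is at least $1$ when $K_-$ is small. The excess is absorbed in $\sigma_0$.

*Proof of (ii):* Put $Z=(2/\gamma)(I_n-A)-B_0C$. It is likely that $\|Z\|\lesssim1/\gamma+\sqrt m$. Observe that

$$
w=\tfrac12(Cx+r),\quad B_0r=Zx\quad\Longrightarrow\quad Ax+Bw=x. \tag{10}
$$

At such points the left-hand side of (8) vanishes.

Let $\kappa=t_0/(6n)$, and let $K\ge1$ be a large constant. If $\tau(1/d)\le K\sqrt m$, then for large $K_+$ Theorem 1(i) gives a nonzero equilibrium with an odd nonlinearity. This excludes every certificate.

Otherwise, for large $K$ and $K_+$, Lemma 5 shows that for each unit $x$ the equation $B_0r=Zx$ has a solution with

$$
|r_i|\le\kappa\rho_i(x,1/d).
$$

Take the solution of least norm. It is a bounded Borel function of $x$, because the solution sets are compact and convex and have closed graph. Define $w(x)$ by (10).

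Write $c_{ij}:=c_i-c_j$ for the difference vectors in the rest of the proof. We have

$$
8(r_i^2+r_j^2)\le16\kappa^2\left((c_{ij}^Tx)^2+d^{-2}\|c_{ij}\|^2\right),\qquad16\kappa^2\le t_0^2/4 .
$$

Lemma 1(i) therefore gives, on the unit sphere,

$$
64\,q_M\ge\sum\mu_{ij}\left((c_{ij}^Tx)^2-(t_0/d)^2\|c_{ij}\|^2\|x\|^2\right).
$$

Multiply by $p_\alpha(x)^2$ and apply Lemma 4 to each summand. It follows that $p_\alpha^2q_M$ has nonnegative spherical average at $w=w(x)$. Averaging (8) now gives $0\ge1$, a contradiction.

*Proof of (iii):* If $m^{1-1/n}/d\le K\sqrt m$, use Theorem 1(i) as above. Otherwise apply Lemma 5, with $\delta=1$ and $\theta=e_1$, to each column of $Z$. For large $K$ and $K_+$, this gives $R\in\mathbb R^{m\times n}$ with

$$
B_0R=Z,\qquad|R_{ik}|\le(\kappa/d)\,\rho_i(e_1,1).
$$

Set $r=Rx$ in (10). Now $w$ is linear in $x$, so every term of (8) becomes a form of degree $2d$ in $x$.

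Since $\rho_i(e_1,1)\le\sqrt2\|c_{ij}\|$, we have $r_i^2\le2n(\kappa/d)^2\|c_{ij}\|^2\|x\|^2$ for $j\ne i$. Given $M$, let $S_M=\sum\mu_{ij}c_{ij}c_{ij}^T$, with leading unit eigenvector $u$. Lemma 1(i) yields

$$
\begin{aligned}
16\,q_M&\ge x^TS_Mx-32n(\kappa/d)^2\,\mathrm{trace}(S_M)\|x\|^2\\
&\ge\lambda_1(S_M)\left((u^Tx)^2-(t_0/d)^2\|x\|^2\right).
\end{aligned}
$$

Every factor $q_{M_{\alpha,l}}$ thus satisfies the hypothesis of Lemma 4. Each product term in (8) has nonnegative spherical average, and averaging again gives $0\ge1$. ∎

**Remark 3.** The test points in (ii) and (iii) represent signals that are constant in time. On such signals, a doubly dominant multiplier coupling several time steps acts as the sum of its $m\times m$ blocks, which belongs to $\mathbb{DD}^m$. Both lower bounds therefore persist for multipliers and Lyapunov functions defined on any finite window of samples.

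### 4.3 Examples of the Exponents

The table lists the resulting orders in low dimensions. The last two columns give the level needed to certify a constant fraction of $\gamma_{\rm st}$.

| $n$ | Conservatism of the static LMI | Critical tolerance | State-dependent level | Lower bound for general certificates |
|---|---|---|---|---|
| 2 | $(\log m)^{1/2}$ | $(\log m)^{-2}$ | not determined | not determined |
| 3 | $m^{1/6}$ | $m^{-1/2}$ | $m^{1/4}$ | $m^{1/6}$ |
| 4 | $m^{1/4}$ | $m^{-2/3}$ | $m^{1/3}$ | $m^{1/4}$ |

## 5. Conclusion

For wide systems of fixed order with independent uniform weights and no feedthrough, we determined how far the rank-one condition of Gyotoku et al. can be relaxed. A rank defect of order $\delta_m^2$ costs at most a constant factor in the stability margin, and every larger order costs an unbounded factor. For $n\ge3$, state-dependent OZF multipliers reach a constant fraction of the margin at level of order $1/\delta_m$, and at no smaller order.

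For general certificates of the form (8), our bounds place the required level between the orders $m^{(n-2)/(2n)}$ and $m^{(n-2)/(2n-2)}$; we have not closed this gap. The required level for $n=2$ also remains open. The lower bounds concern certificates generated by OZF constraints and do not cover the copositive multipliers of Kharitenko (2026).

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4.

Ambrosio, L., Stra, F., and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173.

Bobkov, S.G. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Dudley, R.M. (1969). The speed of mean Glivenko-Cantelli convergence. *Annals of Mathematical Statistics*, 40.

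Fang, K. and Fawzi, H. (2021). The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Mathematical Programming*, 190.

Fetzer, M. and Scherer, C.W. (2017). Absolute stability analysis of discrete time feedback interconnections. *IFAC-PapersOnLine*, 50(1).

Gyotoku, H., Yuno, T., Ebihara, Y., Magron, V., Peaucelle, D., and Tarbouriech, S. (2024). On dual of LMIs for absolute stability analysis of nonlinear feedback systems with static O'Shea-Zames-Falb multipliers. arXiv:2411.14339.

Gyotoku, H., Yuno, T., Ebihara, Y., Peaucelle, D., Tarbouriech, S., and Magron, V. (2025). Detecting destabilizing nonlinearities in absolute stability analysis of discrete-time feedback systems. arXiv:2503.05875.

Kharitenko, A. (2026). Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails. arXiv:2607.23599.

Kharitenko, A. and Scherer, C.W. (2024). On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. *IEEE Transactions on Automatic Control*, 69(7).

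Magron, V., Ebihara, Y., Nishinaka, S., Peaucelle, D., Saeki, R., Yuno, T., and Tarbouriech, S. (2024). LMI hierarchies for stability analysis of ReLU feedback systems. arXiv:2403.04016.

Newton, M. and Papachristodoulou, A. (2022). Stability of non-linear neural feedback loops using sum of squares. arXiv:2204.03913.

Niles-Weed, J. and Rigollet, P. (2019). Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513.

Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Willems, J.C. and Brockett, R.W. (1968). Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13(5).

Zygmund, A. (1959). *Trigonometric Series*, second edition. Cambridge University Press.
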